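\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\id}{\mathrm{id}}

\title{Exactly When To Submit From The Top Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How optimistic must a researcher be for it to be optimal to try journals from best to worst? I study this question in the model of \citet{luo}, where a rejection is bad news about a paper but referee reports may improve it. Submission is free, acceptance rates lie in $(0,1)$, and feedback rates lie in $[0,1)$. Suppose better journals have weakly higher ratios of feedback rate to acceptance rate. Then the top-down order is optimal \emph{if and only if} no single journal can profitably be moved earlier, which gives an exact and explicit cutoff on the prior. Luo's sufficient conditions require payoffs to double from each journal to the next and restrict beliefs along every submission path. Both requirements disappear, and his ordering assumptions are weakened. If even the best journal alone may violate the ratio condition, deciding whether the top-down order is optimal is coNP-complete. Under the ratio condition, finding an optimal order below the cutoff is NP-hard.
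\end{abstract}

\noindent\textbf{Keywords}: Sequential Search. Feedback. Monotone Strategies. Local Optimality.

\noindent\textbf{JEL Codes}: C44, C61, D83.

\section{Introduction}

A researcher with a new manuscript usually sends it to the best journal first and works downward. If referee reports improve papers, she has a reason to deviate. She can send the paper to a modest journal, collect its reports, and approach the better journals with a stronger draft. Doing so is risky if the paper is already good, because the modest journal may accept it. Whether the usual order is right should therefore depend on her confidence.

\citet{luo} formalizes this trade-off. Journal $i$ pays $u_i$ on acceptance, accepts a good paper with probability $a_i$, and turns a bad paper into a good one with probability $q_i$. His main result (his Theorem 2) says that, without submission costs, the top-down or \emph{monotone} order is optimal under three hypotheses. Better journals have lower $a_i$ and higher $q_i$. Each journal is worth at least twice the next. Finally, the researcher's belief stays at or above $q_1/(a_1+q_1)$ along every submission order. He leaves open how far the factor two can be reduced.

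I replace these sufficient conditions with a characterization. I keep submission free and, as throughout, take $0<a_i<1$ and $0\le q_i<1$. Call the journals \emph{assortative} if the ratio $q_i/a_i$ is weakly higher at better journals. This is implied by Luo's first hypothesis. Theorem \ref{thm:free} shows that, for a prior below one, the monotone order is optimal for \emph{all} decreasing payoffs exactly when the journals are assortative and the prior is at least $q_2/(a_2+q_2)$. In particular, the factor two can be replaced by one.

For given payoffs, much less optimism may suffice. The main result, Theorem \ref{thm:exact}, determines how much is needed for every assortative collection of $I$ journals. The monotone order is best among all $I!$ orders if and only if it is at least as good as the $I(I-1)/2$ orders that move a single journal earlier. Each of these comparisons is linear in the prior, so the cutoff is a maximum of explicit ratios.

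Theorem \ref{thm:hard} shows that, unless $\mathrm{P}=\mathrm{NP}$, the two natural extensions of this result fail. No polynomial-time test for monotone optimality covers non-assortative journals. And no polynomial-time rule finds an optimal order for assortative journals at all priors.

The difficulty in Theorem \ref{thm:exact} is that switching adjacent journals is not enough. Example \ref{ex} has priors at which no adjacent switch improves on the monotone order although a longer move does. Deviations can also interact, since one of them changes the beliefs at which the next is evaluated. The key step limits this interaction: if no single move improves on the monotone order, then moving journal $k$ earlier recovers at most a fraction $q_k$ of what was lost by misordering the journals above it.

Section \ref{sec:model} sets out the model and an example. Section \ref{sec:results} contains the results, and Section \ref{sec:conclusion} concludes. The Appendix proves the computational lemmas and Theorem \ref{thm:hard}.

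\subsection{Related Literature}

The closest work is \citet{luo}. I take from it the model, the use of pairwise switches, and the observation that the ratios $q_i/a_i$ govern how order affects beliefs. For two journals, Luo gives the exact comparison of the two orders (his Example 1) and shows that a prior of $q_2/(a_2+q_2)$ suffices under his ordering assumptions (his Proposition 2). He also solves the case without feedback. I know of no earlier necessary and sufficient condition with feedback that covers any number of journals with unequal ratios.

The submission problem goes back at least to \citet{oster}. With independent outcomes, problems of this kind are solved by an index, as in \citet{weitzman} and \citet{calafiore}. \citet{chade} study simultaneous applications, and \citet{ali} add correlation through a common score. In these papers an application does not improve the applicant. When it does, the problem resembles a restless bandit \citep{whittle}, a class that is intractable in general \citep{pt}.

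Mathematically, choosing a submission order means ordering a product of $3\times3$ triangular matrices. \citet{kawase} solve the ordering problem for increasing affine maps of one variable. \citet{kubo} prove that local and global optimality coincide for such maps, where a local move exchanges two adjacent blocks. They also prove NP-hardness for general nonnegative triangular $3\times 3$ matrices. Theorem \ref{thm:exact} is a local-to-global result in the same spirit, but neither of their results settles the particular $3\times3$ matrices that arise here. The reduction for Theorem \ref{thm:hard} embeds a half-product, a type of quadratic function whose optimization is known to be NP-hard \citep{badics}.

\section{Model}\label{sec:model}

There are $I\ge2$ journals with payoffs $u_1>\dots>u_I>0$. Journal $i$ \emph{outranks} $j$ if $i<j$. The paper is of high quality with prior probability $\mu$, and of low quality otherwise. Journal $i$ accepts a high-quality paper with probability $a_i\in(0,1)$. It rejects a low-quality paper, which then becomes high quality with probability $q_i\in[0,1)$. The agent does not observe quality. She tries each journal at most once, stops at the first acceptance, and receives zero if all journals reject. Submission is free, except in Corollary \ref{cor:cost}. Since she sees only rejections until the search ends, a strategy is an order of the journals. The \emph{monotone} order is $\id=(1,\dots,I)$.

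\begin{definition}
Let $r_i=q_i/a_i$. The journals are \underline{assortative} if $r_1\ge\dots\ge r_I$.
\end{definition}

Luo calls journals \emph{regular} if $q_i$ is decreasing and $a_i$ is increasing in $i$, which I read in the weak sense. Regular journals are assortative, but not conversely.

\begin{definition}
For $t<k$, the \underline{promotion} $\pi_{tk}$ is the order $(1,\dots,t-1,k,t,\dots,k-1,k+1,\dots,I)$. It is \underline{profitable} if its expected payoff strictly exceeds that of $\id$.
\end{definition}

The problem is linear if beliefs are left unnormalized. A \emph{state} $s=(h,l)$ records the probability that the paper is still unaccepted and of high, respectively low, quality. The initial state is $(\mu,1-\mu)$. Submitting to $i$ earns $a_iu_ih$ and changes the state by
\begin{equation}\label{eq:state}
(h,l)\mapsto\bigl(h+a_i(r_il-h),\ (1-q_i)l\bigr).
\end{equation}
A \emph{list} is a possibly empty sequence of distinct journals, and $XY$ denotes concatenation. Write $s(X)=(h(X),l(X))$ for the state after the list $X$, and $U(X)$ for its expected earnings. Let $W(X)$ and $V(X)$ be its earnings for a paper that starts at high and at low quality. Both vanish on the empty list, and
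\begin{gather*}
W(iX)=a_iu_i+(1-a_i)W(X),\qquad V(iX)=q_iW(X)+(1-q_i)V(X),\\
U(XY)=U(X)+W(Y)h(X)+V(Y)l(X).
\end{gather*}
In particular, $W(X)$ is at most the largest payoff in $X$.

\begin{lemma}[Switching Lemma]\label{lem:switch}
For any list $XijY$, with $(h,l)=s(X)$,
\begin{equation}\label{eq:switch}
U(XijY)-U(XjiY)=a_ia_j\bigl[(u_i-u_j)(h-r_jl)+(r_i-r_j)(u_j-W(Y))\,l\bigr].
\end{equation}
Putting two adjacent misordered journals of a list $X$ into rank order strictly raises $W(X)$ and leaves $l(X)$ unchanged. If the journals are assortative, it weakly lowers $h(X)$.
\end{lemma}

\begin{proof}
The earnings from the two journals differ by $a_ia_j[(u_i-u_j)h+(r_iu_j-r_ju_i)l]$. Also $l(Xij)=l(Xji)$ and $h(Xij)-h(Xji)=-a_ia_j(r_i-r_j)l$. Adding $W(Y)$ times this last difference gives \eqref{eq:switch}. Similarly, $W(ijY)-W(jiY)=a_ia_j(u_i-u_j)$. Earlier journals multiply the difference in $W$, and later journals the difference in $h$, by positive factors of the form $1-a$.
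\end{proof}

\begin{example}\label{ex}
Let $u=(10,9,1)$, $q=(0.4,0.3,0.2)$, and $a_i=1/2$ for all $i$. The monotone order and its three promotions have the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 & $(1,2,3)$ & $(2,1,3)$ & $(1,3,2)$ & $(3,1,2)$\\\hline
$W$ & 7.375 & 7.125 & 6.375 & 4.125\\\hline
$V$ & 1.990 & 1.715 & 1.640 & 2.890\\\hline
\end{tabular}
\end{center}
Neither adjacent switch is profitable at any prior. Yet starting with the worst journal is profitable when $\mu<18/83\approx0.217$. Theorem \ref{thm:exact} shows that the monotone order is optimal at all other priors. Luo's theorem does not apply at any prior, because $u_1<2u_2$, and its bound on beliefs would be $4/9$.
\end{example}

The example shows that longer moves must be evaluated. Fix a list $B$, a state $s$ at its beginning, and a number $w$, the continuation value of a high-quality paper at its end. A \emph{cut} is a position at either end of $B$ or between two consecutive journals. Let $b$ and $e$ be the first and last cuts, and let $i^-$ and $i^+$ be the cuts just before and just after journal $i$. Define $s_c=(h_c,l_c)$ at each cut $c$ by running \eqref{eq:state} forward from $s_b=s$. Define $W_c$ by running $W_{i^-}=a_iu_i+(1-a_i)W_{i^+}$ backward from $W_e=w$. For $k\notin B$, put
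\begin{gather*}
\Gamma_k(B;s,w)=-\sum_{i\in B}a_i\bigl[(u_i-u_k)(h_{i^-}-r_kl_{i^-})+(r_i-r_k)(u_k-W_{i^+})\,l_{i^-}\bigr],\\
K_B=\sum_{i\in B}l_{i^-}(W_{i^-}-W_{i^+}),\qquad m_i=a_il_{i^-}\prod_{i'\text{ after }i\text{ in }B}(1-a_{i'}).
\end{gather*}
Moving $k$ past the journals of $B$ one at a time and applying \eqref{eq:switch} gives
\begin{equation}\label{eq:gain}
U(XkBY)-U(XBkY)=a_k\Gamma_k\bigl(B;s(X),W(Y)\bigr).
\end{equation}
The following properties of this gain are proved in Appendix I.

\begin{lemma}\label{lem:gain}
Suppose the journals are assortative and every journal in $B$ outranks $k$.
\begin{enumerate}
\item $\Gamma_k(B;s,w)=(u_k-W_b)h_b-(u_k-W_e)h_e+r_kK_B$.
\item $\Gamma_k$ is linear in $s=(h,l)$ and nonincreasing in $h$. It is affine in $w$, with slope $\tau_k(B)=\sum_{i\in B}m_i(r_i-r_k)\ge0$.
\item If $W_e=\min_cW_c$, then $K_B\le l_b(W_b-W_e)$. If $W_b=\max_cW_c$, then $K_B\ge l_e(W_b-W_e)$.
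\item If $h_b\ge r_kl_b$, then $h_c\ge r_kl_c$ at every cut. If also $w\le u_k$, then $\Gamma_k(B;s,w)\le0$.
\end{enumerate}
\end{lemma}

\section{Exact Conditions for Monotonicity}\label{sec:results}

\subsection{The Payoff-Free Case}

I first ask when the ranking of the journals alone justifies the monotone order.

\begin{theorem}[Payoff-Free Monotonicity]\label{thm:free}
Fix the rates $(a_i,q_i)$ and a prior $\mu<1$. The monotone order is optimal for every payoff vector $u_1>\dots>u_I>0$ if and only if the journals are assortative and $\mu\ge q_2/(a_2+q_2)$.
\end{theorem}

\begin{proof}
The bound on $\mu$ says that $h\ge r_2l$ in the initial state. Suppose both conditions hold. In a nonmonotone order, let $k\ge2$ be the largest index that is out of place. The order has the form $AkBR$ with $R=(k+1,\dots,I)$. Since $r_k\le r_2$, Lemma \ref{lem:gain}(iv) applied to $A$ gives $h(A)\ge r_kl(A)$. Since $W(R)\le u_k$, the same part applied to $B$ gives $U(AkBR)\le U(ABkR)$. Repeating this step leads to $\id$.

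Conversely, suppose $\id$ is optimal for all strictly decreasing positive payoffs. By continuity, it is optimal for all weakly decreasing nonnegative payoffs. Let the first $i+1$ payoffs be one and the rest zero. Then \eqref{eq:switch} for the pair $(i,i+1)$ gives $r_i\ge r_{i+1}$, because $l>0$. For $u=(1,0,\dots,0)$, the pair $(1,2)$ gives $\mu\ge r_2(1-\mu)$.
\end{proof}

The zero--one payoffs in the proof also show that, under these conditions, the monotone order maximizes the probability of publishing in one of the top $k$ journals for every $k$ at once.

\subsection{The Exact Cutoff}

Now fix the payoffs. Define
\begin{equation}\label{eq:cutoff}
x^*=\max\left\{0,\ \max_{t<k}\frac{V(\pi_{tk})-V(\id)}{W(\id)-W(\pi_{tk})}\right\},\qquad \mu^*=\frac{x^*}{1+x^*}.
\end{equation}
The denominators are positive by Lemma \ref{lem:switch}. The recursions for $W$ and $V$ compute $\mu^*$ in $O(I^3)$ arithmetic operations.

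\begin{theorem}[Exact Monotone Optimality]\label{thm:exact}
Suppose the journals are assortative. For any payoffs $u_1>\dots>u_I>0$ and any prior $\mu\in[0,1]$, the following are equivalent:
\begin{enumerate}
\item the monotone order is optimal;
\item no promotion is profitable;
\item $\mu\ge\mu^*$.
\end{enumerate}
If $\mu>\mu^*$, the monotone order is uniquely optimal. Moreover, $\mu^*\le q_2/(a_2+q_2)$.
\end{theorem}

Under Luo's hypotheses, $\mu\ge q_1/(a_1+q_1)\ge q_2/(a_2+q_2)\ge\mu^*$, so his theorem follows.\footnote{Uniqueness also follows, except when $r_1=r_2$ and $\mu=q_1/(a_1+q_1)$. In that boundary case \eqref{eq:switch} shows that switching the first two journals gives a tie.} The proof rests on the next lemma.

\begin{lemma}[Partial Recovery]\label{lem:recovery}
Suppose the journals are assortative and no promotion is profitable. Let $1\le k\le I$, let $AB$ be any ordering of $\{1,\dots,k-1\}$, and let $R=(k+1,\dots,I)$. Then
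\begin{equation}\label{eq:recovery}
U(AkBR)-U(ABkR)\le q_k\bigl[U(\id)-U(ABkR)\bigr].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Clearly (i) implies (ii). Under (ii), Lemma \ref{lem:recovery} gives
\begin{equation}\label{eq:convex}
U(AkBR)\le q_kU(\id)+(1-q_k)U(ABkR).
\end{equation}
By induction on $k$, every order ending in $(k+1,\dots,I)$ earns at most $U(\id)$. The case $k=I$ is (i).

For any order $\pi\ne\id$,
\[
U(\id)-U(\pi)=\mu\bigl[W(\id)-W(\pi)\bigr]-(1-\mu)\bigl[V(\pi)-V(\id)\bigr].
\]
Applying this to the promotions shows that (ii) and (iii) are equivalent. The difference is affine in $\mu$, nonnegative at $\mu^*$, and positive at $1$ by Lemma \ref{lem:switch}. It is therefore positive for $\mu>\mu^*$. The bound on $\mu^*$ follows from Theorem \ref{thm:free}.
\end{proof}

The idea behind Lemma \ref{lem:recovery} is to compare $k$ with the worst journal $j$ that precedes it. If $k$ gains too much, then either $k$ also gains too much once $j$ is put back in place, or $j$ itself gains too much from moving forward.

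\begin{proof}[Proof of Lemma \ref{lem:recovery}]
Suppose \eqref{eq:recovery} fails. Choose a counterexample with $k$ minimal and, subject to that, with $A$ as short as possible. Let $G$ be the left side of \eqref{eq:recovery}. Applying \eqref{eq:convex} for indices below $k$ shows that every order ending in $kR$ earns at most $U(\id)$. Hence $G>0$, and Lemma \ref{lem:gain}(iv) forces
\begin{equation}\label{eq:low}
h(A)<r_kl(A).
\end{equation}
In particular, $r_k>0$ and $l(A)>0$.

\medskip\noindent\emph{Step 1: the shape of the counterexample.}
Note that
\[
U(ABkR)=U(ABR)+a_k\bigl(u_k-W(R)\bigr)h(AB)+\bigl(V(kR)-V(R)\bigr)l(AB).
\]
Since $l(Ak)=(1-q_k)l(A)$, the terms in $V(BR)$ cancel from $U(AkBR)-(1-q_k)U(ABkR)$. Up to terms that do not depend on the order of $B$, this difference equals
\[
\bigl[h(Ak)-(1-q_k)h(A)\bigr]W(BR)-(1-q_k)a_k\bigl(u_k-W(R)\bigr)h(AB).
\]
By \eqref{eq:low}, $h(Ak)\ge h(A)$. Lemma \ref{lem:switch} then shows that sorting $B$ weakly raises the difference, so \eqref{eq:convex} still fails. Assume from now on that $B$ is sorted. As before, $G>0$.

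If $t\le k$ and $A'$ is any ordering of $\{1,\dots,t-1\}$, then
\begin{equation}\label{eq:top}
\Gamma_k\bigl((t,\dots,k-1);s(A'),W(R)\bigr)\le0.
\end{equation}
For sorted $A'$ this holds because no promotion is profitable. Any other ordering has the same $l$ and a weakly larger $h$, so Lemma \ref{lem:gain}(ii) applies.

Since $G>0$, \eqref{eq:top} shows that $A$ is not an ordering of an initial segment. Let $j$ be the largest index in $A$, and write
\[
A=XjY,\qquad B=ZC,\qquad C=(j+1,\dots,k-1).
\]
Then $XYZ$ is an ordering of $\{1,\dots,j-1\}$.

All cuts below refer to the list $XYZCR$, which omits $j$ and $k$. Label the cuts after $X$, $Y$ and $Z$ by $0$, $1$ and $2$. Thus $s_1=s(XY)$, $W_1=W(ZCR)$ and $W_2=W(CR)\le W_1$. With $v^+=\max\{v,0\}$, put
\begin{equation}\label{eq:notation}
x=\frac{h_1}{l_1},\quad y=r_k-x,\quad z=u_k-W_1,\quad \rho=r_j-r_k,\quad E=(u_j-u_k)y-\rho z.
\end{equation}
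By Lemma \ref{lem:switch} and \eqref{eq:low}, $h(XYj)\le h(A)<r_kl(XYj)$. By Lemma \ref{lem:gain}(iv), it follows that $h_c<r_kl_c$ at every cut up to and including cut $1$. So $h$ increases along $XYj$, and
\begin{equation}\label{eq:y}
h_1\le h(A)<r_k(1-q_j)l_1,\qquad\text{whence}\qquad y>r_kq_j>0.
\end{equation}

\medskip\noindent\emph{Step 2: consequences of minimality.}
Let $\sigma=XYZjCkR$ and $d=U(\id)-U(\sigma)\ge0$. Put
\[
\gamma_Y=\Gamma_j\bigl(Y;s_0,W(ZCkR)\bigr),\qquad \gamma_Z=\Gamma_j\bigl(Z;s_1,W(CkR)\bigr).
\]
By \eqref{eq:gain}, $U(ABkR)=U(\sigma)+a_j(\gamma_Y+\gamma_Z)$. Since \eqref{eq:recovery} holds for $j$,
\begin{equation}\label{eq:forj}
\gamma_Z\le r_jd,\qquad \gamma_Y+\gamma_Z\le r_jd.
\end{equation}
The failure of \eqref{eq:recovery} for $k$ therefore gives
\begin{equation}\label{eq:fail}
G>q_k\bigl[d-a_j(\gamma_Y+\gamma_Z)\bigr]\ge q_k(1-q_j)d.
\end{equation}
For every split $Y=Y'Y''$, the list $XY'$ is shorter than $A$. Hence $U(XY'kY''ZjCR)-U(\sigma)\le q_kd$. Define $M\ge0$ by
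\begin{equation}\label{eq:M}
U(XYkZjCR)-U(\sigma)=q_kd-a_kM.
\end{equation}
Subtracting gives $\Gamma_k(Y'';s(XY'),W(ZjCR))\le M$. Since $u_j\ge W(CR)$, we have $W(ZjCR)\ge W_1$. So by Lemma \ref{lem:gain}(ii),
\begin{equation}\label{eq:suffix}
\Gamma_k\bigl(Y'';s(XY'),W_1\bigr)\le M\quad\text{for every split }Y=Y'Y''.
\end{equation}

\medskip\noindent\emph{Step 3: two upper bounds on $G$.}
Let $\gamma_Y'=\Gamma_j(Y;s_0,W_1+a_kz)$. Since $W_1+a_kz=W(kZCR)\le W(ZCkR)$, we have $\gamma_Y'\le\gamma_Y$. Move $j$ back to its place in three stages:
\begin{align*}
U(XjYkZCR)-U(XYjkZCR)&=a_j\gamma_Y',\\
U(XYjkZCR)-U(XYkjZCR)&=-a_ja_kl_1E,\\
U(XYkjZCR)-U(XYkZjCR)&=a_j\Gamma_j\bigl(Z;s(XYk),W_2\bigr)\le a_j(1-q_k)\gamma_Z.
\end{align*}
The inequality follows from Lemma \ref{lem:gain}(ii). Indeed, $s(XYk)$ has the same $l$ as $(1-q_k)s_1$ and a weakly larger $h$, and $W_2\le W(CkR)$. Add these three lines to \eqref{eq:M} and subtract $a_j(\gamma_Y+\gamma_Z)$ to obtain
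\begin{equation}\label{eq:chain}
G\le q_kd-a_kM-a_ja_kl_1E-q_ka_j\gamma_Z-a_j(\gamma_Y-\gamma_Y').
\end{equation}
Compare this with the first inequality in \eqref{eq:fail}, and use $\gamma_Y-\gamma_Y'\ge q_k(\gamma_Y-\gamma_Y')$. The result is
\begin{equation}\label{eq:first}
M+a_jl_1E<r_ka_j\gamma_Y'.
\end{equation}
Comparing \eqref{eq:chain} instead with $G>q_k(1-q_j)d$ gives $\gamma_Z+l_1E/r_k<r_jd$. Together with \eqref{eq:forj}, this yields $\gamma_Z+l_1E^+/r_k\le r_jd$.

For the second bound, let $\gamma=\Gamma_k(Z;s_1,W_2)$. Then
\[
G=a_k\Gamma_k\bigl(Z;s(A),W_2\bigr)+a_k\Gamma_k\bigl(C;s(AZ),W(R)\bigr)\le a_k(1-q_j)\gamma.
\]
Here the second term is nonpositive by \eqref{eq:top}. For the first, \eqref{eq:y} shows that $s(A)$ has the same $l$ as $(1-q_j)s_1$ and a weakly larger $h$. Now \eqref{eq:fail} gives $\gamma>r_kd\ge0$, and hence
\begin{equation}\label{eq:second}
\gamma_Z+\frac{l_1E^+}{r_k}<\frac{r_j}{r_k}\gamma.
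\end{equation}

\medskip\noindent\emph{Step 4: the two bounds are incompatible.}
The following estimates are proved in Appendix I. Apart from their stated hypotheses, they use only assortativity, the fact that all journals in $Y$ and $Z$ outrank $j<k$, and the inequality $h_c<r_kl_c$ at cuts from $0$ to $1$.

\begin{lemma}\label{lem:steep}
If $(u_j-u_k)y\ge(\rho+a_ky)z^+$ and \eqref{eq:suffix} holds with $M\ge 0$, then $\gamma_Y'\le(1+\rho/y)M$.
\end{lemma}

\begin{lemma}\label{lem:flat}
If $(u_j-u_k)y<(\rho+a_ky)z^+$ and $\gamma\ge0$, then
\[
\frac{r_j}{r_k}\gamma\le\Gamma_j(Z;s_1,W_2+a_kz)+\frac{l_1E^+}{r_k}.
\]
\end{lemma}

In the case of Lemma \ref{lem:steep}, $E\ge0$. Also $y+\rho\le r_j$, so \eqref{eq:y} gives $r_ka_j(1+\rho/y)\le r_kq_j/y<1$. Thus $r_ka_j\gamma_Y'\le M$, contradicting \eqref{eq:first}.

In the case of Lemma \ref{lem:flat}, note that
\[
W(CkR)\ge W(kCR)=W_2+a_k(u_k-W_2)\ge W_2+a_kz.
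\]
Thus $\gamma_Z\ge\Gamma_j(Z;s_1,W_2+a_kz)$, and the lemma contradicts \eqref{eq:second}. No counterexample exists.
\end{proof}

The sufficiency half of Theorem \ref{thm:exact} extends to submission costs, through the adjusted payoffs that Luo uses in the case without feedback. As in his model, the agent continues until she is accepted or runs out of journals.

\begin{corollary}\label{cor:cost}
Let each submission to $i$ cost $c_i\ge0$, and let $v_i=u_i-c_i/a_i$. Suppose that $v_1>\dots>v_I>0$, that the journals are assortative, and that $c_iq_j\le c_jq_i$ whenever $i<j$. Then $\id$ is optimal whenever $\mu$ is at least the cutoff \eqref{eq:cutoff} computed with the payoffs $v_i$.
\end{corollary}

\begin{proof}
An order yields $\sum_ia_iv_ih_{i^-}-\sum_ic_il_{i^-}$. By Theorem \ref{thm:exact}, $\id$ maximizes the first sum. For $i<j$, replacing an adjacent pair $ji$ by $ij$ changes the second sum by $l(c_iq_j-c_jq_i)\le0$, where $l$ is taken just before the pair. So $\id$ minimizes the second sum.
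\end{proof}

\subsection{Limits of the Characterization}

Theorem \ref{thm:exact} does not cover non-assortative journals, and it does not say which order is optimal below the cutoff. Both omissions reflect computational barriers.

\begin{theorem}[Intractability]\label{thm:hard}
Let all data be rational numbers written in binary.
\begin{enumerate}
\item Deciding whether some order attains a given expected payoff is NP-complete, even for regular journals with a common acceptance rate and the prior $9/73$.
\item Deciding whether the monotone order is optimal is coNP-complete, even if the prior is $1/2$ and the journals other than the best one are assortative.
\end{enumerate}
\end{theorem}

The proof is in Appendix II. For part (i), switches of disjoint pairs are substitutes, so choosing which pairs to switch can encode a partition problem. For part (ii), one non-assortative pair is placed on top. Switching it lowers later beliefs and makes later switches attractive, and whether the combination pays depends on the same partition problem.

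\section{Conclusion}\label{sec:conclusion}

When submission is free and better journals give more feedback relative to their acceptance rates, a researcher can check the top-down order by asking one question: would it pay to try any single journal earlier? If not, no more elaborate plan pays either. The answer is an explicit cutoff on her prior, and it requires no separation between payoffs. With submission costs I have proved only a sufficient condition. An exact characterization in that case remains open, as does one for models with more than two quality levels.

\begin{thebibliography}{99}
\bibitem[Ali and Shorrer(2025)]{ali} Ali, S. N. and R. I. Shorrer (2025). Hedging when applying: Simultaneous search with correlation. \emph{American Economic Review} 115.
\bibitem[Badics and Boros(1998)]{badics} Badics, T. and E. Boros (1998). Minimization of half-products. \emph{Mathematics of Operations Research} 23, 649--660.
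\bibitem[Calafiore(2016)]{calafiore} Calafiore, G. C. (2016). The dating problem and optimal ordering of sequential opportunities. arXiv:1609.07860.
\bibitem[Chade and Smith(2006)]{chade} Chade, H. and L. Smith (2006). Simultaneous search. \emph{Econometrica} 74, 1293--1307.
\bibitem[Garey and Johnson(1979)]{gj} Garey, M. R. and D. S. Johnson (1979). \emph{Computers and Intractability}. Freeman.
\bibitem[Kawase et~al.(2016)]{kawase} Kawase, Y., K. Makino, and K. Seimi (2016). Optimal composition ordering problems for piecewise linear functions. arXiv:1601.05480.
\bibitem[Kubo et~al.(2024)]{kubo} Kubo, S., K. Makino, and S. Sakamoto (2024). Composition orderings for linear functions and matrix multiplication orderings. arXiv:2402.10451.
\bibitem[Luo(2024)]{luo} Luo, D. (2024). When and where to submit a paper. arXiv:2402.01745.
\bibitem[Oster(1980)]{oster} Oster, S. (1980). The optimal order for submitting manuscripts. \emph{American Economic Review} 70, 444--448.
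\bibitem[Papadimitriou and Tsitsiklis(1999)]{pt} Papadimitriou, C. H. and J. N. Tsitsiklis (1999). The complexity of optimal queuing network control. \emph{Mathematics of Operations Research} 24, 293--305.
\bibitem[Weitzman(1979)]{weitzman} Weitzman, M. L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47, 641--654.
\bibitem[Whittle(1988)]{whittle} Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability} 25A, 287--298.
\end{thebibliography}

\section*{Appendix}

\subsection*{I: Computational Lemmas.}

\subsubsection*{PROOF OF LEMMA \ref{lem:gain}.}
\begin{proof}
(i) We have $W_{i^-}-W_{i^+}=a_i(u_i-W_{i^+})$ and $h_{i^+}-h_{i^-}=a_i(r_il_{i^-}-h_{i^-})$. So the contribution of journal $i$ to $\Gamma_k$ equals
\[
(u_k-W_{i^-})h_{i^-}-(u_k-W_{i^+})h_{i^+}+r_kl_{i^-}(W_{i^-}-W_{i^+}).
\]
Summing over $i$ gives the formula.

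(ii) Each $h_{i^-}$ is linear in $s$, with a nonnegative coefficient on $h$. Each $l_{i^-}$ is a multiple of $l$. Each $W_{i^+}$ is affine in $w$, with slope $\prod_{i'\text{ after }i}(1-a_{i'})$. The claims follow from the definition of $\Gamma_k$, since $u_i>u_k$ and $r_i\ge r_k$.

(iii) Since $l_{i^-}-l_{i^+}=q_il_{i^-}$, summation by parts gives
\begin{align*}
l_b(W_b-W_e)-K_B&=\sum_{i\in B}q_il_{i^-}(W_{i^+}-W_e),\\
K_B-l_e(W_b-W_e)&=\sum_{i\in B}q_il_{i^-}(W_b-W_{i^+}).
\end{align*}
Each right side is nonnegative under the corresponding hypothesis.

(iv) If $h_{i^-}\ge r_kl_{i^-}$, then $h_{i^+}=(1-a_i)h_{i^-}+a_ir_il_{i^-}\ge r_kl_{i^-}\ge r_kl_{i^+}$. For the sign of $\Gamma_k$, by (ii) it suffices to treat $h_b=r_kl_b$ and $w=u_k$. Then $W_c\ge u_k=W_e$ at every cut. By (i) and (iii), $\Gamma_k=r_k[K_B-l_b(W_b-W_e)]\le0$.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:steep}.}
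\begin{proof}
Let $c$ range over the cuts from $0$ to $1$. Since $h_c<r_kl_c$, the mass $h_c$ increases along $Y$. Put
\[
\delta=h_1-h_0\ge0,\qquad N=M+z^+\delta,\qquad \Omega=\max_c(W_c-W_1)\ge0.
\]
Let $Y_c$ be the part of $Y$ after cut $c$. By Lemma \ref{lem:gain}(i), inequality \eqref{eq:suffix} gives
\[
r_kK_{Y_c}\le M+z(h_1-h_c)+(W_c-W_1)h_c\le N+\Omega h_1.
\]
At a cut attaining $\Omega$, Lemma \ref{lem:gain}(iii) gives $K_{Y_c}\ge l_1\Omega$. Hence $\Omega l_1y\le N$. Taking $c=0$ now gives $r_kK_Y\le N+Nx/y=Nr_k/y$, that is, $K_Y\le N/y$.

Next, $h_{i^-}<r_jl_{i^-}$ for $i\in Y$, so
\[
0\le\tau_j(Y)\le\sum_{i\in Y}a_il_{i^-}(r_i-r_j)\le\sum_{i\in Y}a_i(r_il_{i^-}-h_{i^-})=\delta.
\]
By parts (i) and (ii) of Lemma \ref{lem:gain},
\begin{align*}
\gamma_Y'&=\Gamma_k(Y;s_0,W_1)+\rho K_Y-(u_j-u_k)\delta+a_kz\,\tau_j(Y)\\
&\le M+\rho N/y-(u_j-u_k)\delta+a_kz^+\delta\\
&=\Bigl(1+\frac{\rho}{y}\Bigr)M+\frac{\delta}{y}\bigl[(\rho+a_ky)z^+-(u_j-u_k)y\bigr].
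\end{align*}
The last bracket is nonpositive by hypothesis.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:flat}.}
\begin{proof}
The hypothesis implies $z>0$ and $E<a_kyz$. For the list $Z$, running from cut $1$ to cut $2$, put
\[
\delta=h_2-h_1,\quad \omega=W_1-W_2,\quad \alpha=\prod_{i\in Z}(1-a_i),\quad m=\sum_{i\in Z}m_i,\quad \tau=\tau_j(Z).
\]
The number $W_1<u_k$ is a weighted average of $W_2$, with weight $\alpha$, and of payoffs above $u_k$. Hence $W_2<u_k$, the value $W_2$ is the smallest $W_c$ along $Z$, and
\begin{equation}\label{eq:omega}
\omega\ge(1-\alpha)(u_k-W_2)\ge(1-\alpha)z.
\end{equation}
Iterating \eqref{eq:state} gives $h_2=\alpha h_1+\sum_im_ir_i$. This and the definition of $m_i$ give
\begin{equation}\label{eq:m}
\delta=\tau+r_jm-(1-\alpha)h_1,\qquad m\le(1-\alpha)l_1,\qquad r_km\le\sum_{i\in Z}q_il_{i^-}\le l_1.
\end{equation}
Let $\hat\gamma=\Gamma_j(Z;s_1,W_2)$. By Lemma \ref{lem:gain}(i),
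\[
\gamma=r_kK_Z-\omega h_1-(u_k-W_2)\delta,\qquad \hat\gamma=\gamma+\rho K_Z-(u_j-u_k)\delta.
\]
By Lemma \ref{lem:gain}(ii), the claim is that
\begin{equation}\label{eq:goal}
\frac{r_j}{r_k}\gamma\le\hat\gamma+a_kz\tau+\frac{l_1E^+}{r_k}.
\end{equation}
The last two terms are nonnegative.

Suppose first that $\delta<0$. Since $\delta\ge-(1-\alpha)h_1$, \eqref{eq:omega} gives $\omega h_1+(u_k-W_2)\delta\ge0$. So $K_Z\ge\gamma/r_k$, and $\hat\gamma\ge\gamma+\rho\gamma/r_k=r_j\gamma/r_k$. This proves \eqref{eq:goal}.

Now suppose $\delta\ge0$. Lemma \ref{lem:gain}(iii) gives $K_Z\le l_1\omega$, so $xK_Z\le\omega h_1$. Hence $\gamma\le yK_Z-(u_k-W_2)\delta$. Let $F=E-\rho\omega=(u_j-u_k)y-\rho(u_k-W_2)$. Using $\gamma\ge0$ and $y\le r_k$,
\[
\hat\gamma\ge\Bigl(1+\frac\rho y\Bigr)\gamma-\frac{\delta F}{y}\ge\frac{r_j}{r_k}\gamma-\frac{\delta F}{y}.
\]
If $F\le0$, this proves \eqref{eq:goal}. Otherwise $0<F\le E<a_kyz$. By \eqref{eq:m}, $\delta-\tau\le m(r_j-x)=m(y+\rho)$. Therefore
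\[
\frac{\delta F}{y}-a_kz\tau\le\frac{(\delta-\tau)F}{y}\le mF+\frac{m\rho F}{y}\le mF+m\rho a_kz.
\]
Finally, \eqref{eq:omega}, \eqref{eq:m} and $r_ka_k=q_k\le1$ give
\[
r_k(mF+m\rho a_kz)\le l_1F+\rho(1-\alpha)l_1z\le l_1(F+\rho\omega)=l_1E.
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection*{II: Proof of Theorem \ref{thm:hard}.}

An order can be evaluated in polynomial time, so the two problems lie in NP and coNP respectively. For hardness I use \textsc{Partition}, which is NP-complete \citep{gj}: given positive integers $b_1,\dots,b_n$ with even sum $S$, decide whether some subset sums to $S/2$. Payoffs are linear in the initial state, so that state may be rescaled freely, provided any target payoff is rescaled with it.

\subsubsection*{PROOF OF PART (i).}
\begin{proof}
Let $P=P_0nS$, where the integer $P_0\ge90$ is a sufficiently large absolute constant. All constants implicit in $O(\cdot)$ are absolute and independent of $P_0$. Start from the state $(\xi,1)$ with $\xi=9/64$, which corresponds to the prior $9/73$.

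\emph{Construction.} There are $2n$ journals, each with acceptance rate $a=P^{-12}$. Pair $p$ consists of journals $2p-1$ and $2p$. Put
\[
u_{2p}=2S(n-p+1),\quad u_{2p-1}=u_{2p}+b_p,\quad \lambda_p=P^{-1}-pP^{-6},\quad r_{2p}=\xi+\lambda_pu_{2p}.
\]
The payoffs are strictly decreasing integers in $[1,P/30]$. In the monotone order, let $(h_p,l_p)$ be the state before pair $p$, and let $w_p=W(2p+1,\dots,2n)$. Note that $w_p$ does not depend on feedback rates. For $p=1,\dots,n$ in turn, set $r_{2p-1}=r_{2p}+e_p$, where
\begin{equation}\label{eq:ep}
e_pl_p(u_{2p}-w_p)=b_p(r_{2p}l_p-h_p)-\frac{a^2b_p(S-b_p)}{2P}.
\end{equation}
Set $q_i=ar_i$.

Any list of these journals with ratios in $[0,1]$ leads to a state $(\xi,1)+O(P^{-11})$ and has $W=O(P^{-10})$. By induction on $p$, \eqref{eq:ep} therefore gives $e_p=\lambda_pb_p+O(P^{-10})$. For both journals $i$ of pair $p$,
\[
r_i=\xi+\lambda_pu_i+O(P^{-10})=\xi+u_i/P+O(P^{-4}).
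\]
For large $P_0$ the ratios are thus strictly decreasing and lie in $(\xi,1/5)$. This sustains the induction and shows that the journals are regular.

By \eqref{eq:ep}, $r_{2p-1}l_p$ is affine in $(h_p,l_p)$. So $(h_{p+1},l_{p+1})$ is also affine in $(h_p,l_p)$, with rational coefficients of polynomial length that do not depend on the earlier steps. Hence the instance can be written down in polynomial time.

\emph{Optimal orders keep the pairs in sequence.} Let $i$ be in pair $p$ and $j$ in pair $p'>p$. Wherever they are adjacent, the bracket in \eqref{eq:switch} equals
\[
u_j(r_i-\xi)-u_i(r_j-\xi)+O(P^{-10})=u_iu_j(\lambda_p-\lambda_{p'})+O(P^{-9}).
\]
This is positive, since $\lambda_p-\lambda_{p'}\ge P^{-6}$. So $j$ never immediately precedes $i$ in an optimal order. Every optimal order is therefore of the form $\pi_J$, obtained from $\id$ by switching the pairs in some set $J\subseteq\{1,\dots,n\}$.

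\emph{The value of $\pi_J$.} Switch the pairs of $J$ from last to first. When pair $p$ is switched, the state before it is still $(h_p,l_p)$. The value of $W$ after it is $w_p-a^2\Sigma_p$, where
\[
\Sigma_p=\sum_{p'\in J,\ p'>p}(1-a)^{2(p'-p-1)}b_{p'}.
\]
By \eqref{eq:switch} and \eqref{eq:ep}, this switch gains exactly $a^4[b_p(S-b_p)/(2P)-e_pl_p\Sigma_p]$. Moreover, $e_pl_p(1-a)^{2(p'-p-1)}=b_p/P+O(P^{-4})$. With $T=\sum_{p\in J}b_p$, summing over $p\in J$ gives
\[
U(\pi_J)-U(\id)=\frac{a^4}{2P}\bigl[T(S-T)+O(P^{-2})\bigr].
\]
Now $T(S-T)$ equals $S^2/4$ if $T=S/2$, and is at most $S^2/4-1$ otherwise. Put
\[
\theta=U(\id)+\frac{a^4}{2P}\Bigl(\frac{S^2}{4}-\frac12\Bigr).
\]
The optimal value $\mathrm{OPT}$ exceeds $\theta$ if a partition exists, and is below $\theta$ otherwise.
\end{proof}

\subsubsection*{PROOF OF PART (ii).}
\begin{proof}
Call the journals of part (i) \emph{old}. Let $U^+\le P$ be the value of their monotone order from the state $(21/64,1)$. Since $21/64>1/5>r_2$, Theorem \ref{thm:free} shows that this order is optimal from that state. Add two \emph{new} journals, labelled $-1$ and $0$, with
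\[
a_{-1}=a_0=\frac34,\quad q_{-1}=0,\quad q_0=\frac15,\quad u_0=\frac{100P}{a},\quad u_{-1}=\frac{45u_0+64(\theta-U^+)}{33}.
\]
Then $u_{-1}>u_0>u_1$. Since $r_0=4/15>r_1$, the journals other than $-1$ are assortative. Start from the state $(5/4,5/4)$, which corresponds to the prior $1/2$.

\emph{Optimal orders begin with the two new journals.} Suppose some old journals precede the later new journal. Just before each of them, the state is within $O(P^{-11})$ of $(5/4,5/4)$, $(5/16,5/4)$ or $(9/16,1)$. In each case $h-r_il\ge1/20$. So each such old journal lowers $h$ by at least $a/20$, and it also lowers $l$.

Move these old journals behind both new ones, one at a time, starting with the last. The maps \eqref{eq:state} have nonnegative coefficients, so no move lowers the earnings from the new journals. The first move raises those earnings by at least $\frac34\cdot\frac a{20}\cdot u_0>3P$. Total earnings from the old journals always lie in $[0,P]$. So the original order was not optimal.

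\emph{Comparing the two beginnings.} The list $(-1,0)$ earns $(60u_{-1}+15u_0)/64$ and leads to the state $(21/64,1)$. Its best continuation is monotone and earns $U^+$. The list $(0,-1)$ earns $(27u_{-1}+60u_0)/64$ and leads to $(9/64,1)$. Its best continuation earns $\mathrm{OPT}$. The advantage of the monotone order over the best order beginning with $(0,-1)$ is therefore
\[
\frac{33u_{-1}-45u_0}{64}+U^+-\mathrm{OPT}=\theta-\mathrm{OPT}.
\]
So the monotone order is optimal if and only if no partition exists.
\end{proof}

\end{document}
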